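# Set covering and packing formulations of graph coloring: the strength of inequalities with small coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hansen, Labbé and Schindl studied facets with small coefficients for two formulations of graph coloring whose linear relaxations both give the fractional chromatic number $\chi_f$. We show that, on every graph, all valid inequalities of the set packing formulation with integer coefficients at most $K$ together raise this bound by a factor $O(\log 2K)$. Their right hand sides are unrestricted. In particular, all inequalities with coefficients 0 and 1 gain only an absolute constant factor. Kneser graphs show that the order $\log 2K$ is best possible. The set covering formulation behaves differently. There are graphs with $\chi_f\le 3$ and arbitrarily large chromatic number $\chi$ for which one covering facet with unit coefficients gives $\chi$, while the packing formulation needs coefficients exponential in $\chi$ to reach this bound without branching.

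**Keywords:** Graph coloring, set packing, valid inequalities, fractional chromatic number

## 1 Introduction

A coloring of a graph $G=(V,E)$ is a partition of $V$ into stable sets, and the least number of sets in such a partition is the *chromatic number* $\chi(G)$. Branch-and-price algorithms in the line of Mehrotra and Trick ([MT96]) bound it from below by the *fractional chromatic number* $\chi_f(G)$. It is natural to ask how much cutting planes can add to this bound.

In [HLS05], Hansen, Labbé and Schindl compare a covering and a packing formulation, show that both relaxations give $\chi_f(G)$, and describe facets with small coefficients. For the packing formulation, they report little benefit from majority set cliques and odd holes, and leave open whether lifting would help. We determine, up to an absolute constant, the largest factor that *all* inequalities with integer coefficients at most $K$ can gain in this formulation. It is $\Theta(\log 2K)$.

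Worst-case ratios were used by Goemans ([Goe95]) to compare classes of inequalities. Bodur, Del Pia, Dey, Molinaro and Pokutta ([BDDMP18]) bound such ratios for closures of packing and covering programs. Estimates of this type do not settle our question, because the coloring bound is $|V|$ *minus* the packing objective.

Two earlier results come closer. Lovász ([Lov75]) proved that $\chi(G)\le(1+\ln\alpha(G))\chi_f(G)$, where $\alpha(G)$ is the stability number. This limits the gain of all cuts, but by a factor depending on $G$. Chang, Liu and Liu ([CLL26]) proved Kleitman's conjecture: for nonnegative weights that are nonincreasing under inclusion, no intersecting family outweighs the heaviest star. Such weights arise if each set of a fractional coloring is split into two random halves, so clique inequalities gain at most a factor 2. That argument concerns right hand side 1 only. For arbitrary right hand sides, we know of no earlier factor independent of $G$, even when $K=1$.

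Section 2 defines the strengthened bound. In Section 3, we construct a fractional solution of value $O(\log 2K)\chi_f(G)$. In Section 4, we prove that it satisfies every valid inequality with integer coefficients at most $K$. In Section 5, we show that the logarithm is needed and separate the two formulations. Section 6 contains concluding remarks.

## 2 Notations and formulations

Let $\mathcal S$ be the family of stable sets of $G$, including the empty set. Let $\mathcal S_2$ consist of those with at least two vertices, and $\mathcal S_{max}$ of the maximal ones. A *packing* is a family of pairwise disjoint stable sets. The formulations of [HLS05] are

$$\min\Big\{\sum_{S\in\mathcal S_{max}}x_S:\ \sum_{S\ni v}x_S\ge1\ \ \forall v\in V,\ \ x\in\{0,1\}^{\mathcal S_{max}}\Big\},\qquad (GC(Cov))$$

$$\max\Big\{\sum_{S\in\mathcal S_2}(|S|-1)x_S:\ \sum_{S\ni v}x_S\le1\ \ \forall v\in V,\ \ x\in\{0,1\}^{\mathcal S_2}\Big\}.\qquad (GC(Pack))$$

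Their optimal values are $\chi(G)$ and $|V|-\chi(G)$.

A *fractional partition* is a vector $x\in\mathbb R_+^{\mathcal S}$ with $\sum_{S\ni v}x_S=1$ for every $v$. Its *value* is

$$\sum_{S\ne\emptyset}x_S=|V|-\sum_{S\in\mathcal S_2}(|S|-1)x_S, \tag{1}$$

and the least value is $\chi_f(G)$. The restrictions of fractional partitions to $\mathcal S_2$ are exactly the solutions of the linear relaxation of $GC(Pack)$.

For an integer $K\ge1$, a *$K$-inequality* is an inequality $\sum_{S\in\mathcal S_2}a_Sx_S\le b$, valid for $GC(Pack)$, in which every $a_S$ is an integer at most $K$. Let $\chi_K(G)$ be the least value of a fractional partition satisfying all $K$-inequalities. By (1), this is the bound obtained when they are all added to the relaxation. Thus

$$\chi_f(G)\le\chi_1(G)\le\chi_2(G)\le\dots\le\chi(G).$$

The 1-inequalities include those given by cliques, odd holes and odd antiholes of any size in the conflict graph, where two stable sets are adjacent if they intersect. The $K$-inequalities also include the sequentially lifted odd hole inequalities for holes of length at most $2K+1$.

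For $C\subseteq V$, let $C_p$ be the random subset containing each vertex of $C$ independently with probability $p$. For vertex weights $m$, put $m(C)=\sum_{v\in C}m(v)$. We write $y_+=\max(y,0)$.

Finally, put $Q=(2K)^\kappa$, where the integer $\kappa$ is a sufficiently large absolute constant. We write $y\lesssim z$ if $y\le(2K)^{c}z$ for an absolute constant $c$ *independent of $\kappa$*. A quantity that is $\lesssim1/Q$ can therefore be made smaller than any given positive constant by the choice of $\kappa$. We use this a fixed number of times.

## 3 A fractional solution of the set packing formulation

### 3.1 Random packings

Let $x^*$ be a fractional partition of value $\chi_f(G)$ with $x^*_\emptyset=0$. Put $\varepsilon=Q^{-4}$ and $T=\ln(1/\varepsilon)$. We use a standard randomized rounding, in the spirit of [KT02].

Take a Poisson process on $\mathcal S\times[0,T]$ in which $I$ arrives at rate $x^*_I$. From each arriving set, delete the vertices of all earlier ones. The nonempty sets obtained are the *classes* of a random packing $\mathcal C$. Each vertex is left uncovered with probability exactly $\varepsilon$. Hence

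$$\mu(C)=\frac{\Pr(C\in\mathcal C)}{1-\varepsilon}$$

is a fractional partition, of value at most $T\chi_f(G)/(1-\varepsilon)$.

A *copy* of $\mathcal C$ is a random packing with the same distribution. A few suitably dependent copies can cover a large set with certainty.

**Lemma 1** *Let $X\subseteq V$ and let $\Lambda\ge1$ be an integer. Call $I\in\mathcal S$ crowded if $|I\cap X|>\Lambda$. Let $X'$ be the set of $v\in X$ such that the crowded sets containing $v$ have total $x^*$-weight at most $1/2$. Then $2\Lambda$ copies of $\mathcal C$ can be coupled so that each vertex of $X'$ is always covered by at least one of them.*

**Proof.** For $v\in X'$, let $\Pi_v$ be a Poisson process in which each uncrowded $I\ni v$ arrives at rate $x_I^*/\Lambda$ during $[0,T]$. Since $T\ge2$, it is nonempty with probability $\pi_v\ge1-e^{-1/\Lambda}\ge1/(2\Lambda)$.

Cover a circle of length 1 by $2\Lambda$ arcs of length $\pi_v$, and pick a uniform point on it. If the point lies in arc $r$, let $\Pi_{v,r}$ be a sample of $\Pi_v$ conditioned to be nonempty. Otherwise let $\Pi_{v,r}$ be empty. Each $\Pi_{v,r}$ has the distribution of $\Pi_v$, and at least one is nonempty.

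Do this independently for all $v\in X'$. For fixed $r$, the union of the $\Pi_{v,r}$ is a Poisson process in which $I$ has rate at most $x^*_I$. Adding an independent process with the missing rates gives copy $r$. ■

### 3.2 The solution

Set

$$\delta=Q^{-2},\qquad (q_0,q_1,q_2)=(2,Q,Q^3),\qquad p_j=\frac{1-\delta}{q_j},$$

$$\eta_1=Q^{-1},\qquad\eta_2=Q^{-3},\qquad\eta_0=1-\eta_1-\eta_2.$$

We replace each class by random subsets of the three densities $p_j$:

$$\bar x_S=\sum_{C}\mu(C)\sum_{j=0}^2\frac{\eta_j}{p_j}\Pr(C_{p_j}=S). \tag{2}$$

For every vertex $v$, we have $\sum_{S\ni v}\bar x_S=\sum_{C\ni v}\mu(C)\sum_j\eta_j=1$. So $\bar x$ is a fractional partition. Since $\sum_j\eta_jq_j\le4$, its value is at most

$$\frac{4T\chi_f(G)}{(1-\delta)(1-\varepsilon)}\le20\kappa\ln(2K)\,\chi_f(G). \tag{3}$$

## 4 All inequalities with coefficients at most $K$

Fix a $K$-inequality, with coefficients $a_S$ and right hand side $b$. For $S\in\mathcal S$, let $a(S)$ be the maximum of 0 and of the $a_{S'}$ with $S'\subseteq S$, $S'\in\mathcal S_2$. The function $a$ is nondecreasing, takes values in $\{0,\dots,K\}$, and vanishes on $\emptyset$.

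The *weight* of a packing is the sum of $a$ over its sets. It is at most $b$, since each set of positive weight can be replaced by a subset attaining the maximum. Let $\nu(A)$ be the largest weight of a packing inside $A\subseteq V$.

Put $t_j(C)=\mathbb E\,a(C_{p_j})/p_j$. For this and the similar quantities below, omitting the argument means summing against $\mu$. For instance, $t_j=\sum_C\mu(C)t_j(C)$. By (2), it suffices to prove

$$\eta_0t_0+\eta_1t_1+\eta_2t_2\le b. \tag{4}$$

A sum of vertex equations, for which $a(S)=m(S)$ and $b=m(V)$, gives equality in (4). We therefore cannot afford any fixed additive error. We shall approximate $a$ by such a function $m$, and bound every error by a small fraction of the available slack.

### 4.1 Coefficients inside a single stable set

Put $B=64K^2$. The first lemma says that if $a$ is close to a sum of vertex weights, these weights can be collected by sparse sets, each built around one vertex, its *root*.

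**Lemma 2** *Let $C\in\mathcal S$, let $n:C\to\mathbb Z_+$ have support $Y$ and satisfy $n(C)\le B$, and let $0<p\le1/(2B)$. Then*

$$\sum_{v\in Y}\mathbb E\big(n(v)-a(\{v\}\cup(C\setminus Y)_p)\big)_+\le\frac2p\,\mathbb E|a(C_p)-n(C_p)|.$$

**Proof.** The events $C_p\cap Y=\{v\}$ are disjoint, and each has probability $p(1-p)^{|Y|-1}\ge p/2$. Given such an event, $n(C_p)=n(v)$ and $C_p$ is distributed as $\{v\}\cup(C\setminus Y)_p$. ■

Let $L(C)$ be the minimum of $\mathbb E(a(C_{p_1})-\ell(C_{p_1}))^2$ over all real affine functions $\ell$ of the incidence vector. The next lemma is a biased, integer-valued form of the Friedgut–Kalai–Naor theorem ([FKN02]). Results of this kind appear in [Fil16, DFH19]. We prove the version needed here.

**Lemma 3** *If $t_1(C)\le8K$ and $L(C)\le10^{-4}p_1$, there is $m_C:C\to\mathbb Z_+$ with $m_C(C)\le B$ and $\mathbb E|a(C_{p_1})-m_C(C_{p_1})|\le2L(C)$.*

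**Proof.** Write $p=p_1$, $S=C_p$ and $y_v=\mathbf 1[v\in S]-p$. Orthogonal projection gives

$$a=\mathbb Ea+\sum_vw_vy_v+f,\qquad w_v=\mathbb E\big[a(S\cup\{v\})-a(S\setminus\{v\})\big]\ge0,\qquad\mathbb Ef^2=L(C).$$

Let $m_C(v)$ be an integer nearest to $w_v$, and put $w'_v=w_v-m_C(v)$. Since $m_C(v)\le4w_v^2$ and $\mathbb Ea^2\le8K^2p$,

$$m_C(C)\le\frac{4\,\mathbb Ea^2}{p(1-p)}\le B.$$

Adding $v$ to a set changes $f$ by an integer minus $w_v$, hence by at least $|w_v'|$ in absolute value. Conditioning on the other vertices gives $L(C)\ge p(1-p)(w_v')^2$. So $(w_v')^2\le2\cdot10^{-4}$.

Put $g=a-m_C$, $u=\mathbb Eg^2$ and $\ell=\sum_vw'_vy_v$. We have $u\le(16K^2+2B^2)p\le10^{-4}$, and

$$u=(\mathbb Eg)^2+\mathbb E\ell^2+L(C).$$

By independence of the $y_v$,

$$\mathbb E\ell^4\le3(\mathbb E\ell^2)^2+\max_v(w_v')^2\,\mathbb E\ell^2\le u/256.$$

As $g$ is integer-valued, both $\mathbb E|g|$ and $\mathbb E|g|^{4/3}$ are at most $u$. Hölder's inequality gives

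$$\mathbb E\ell^2=\mathbb E(g\ell)\le u^{3/4}(u/256)^{1/4}=u/4.$$

Also $(\mathbb Eg)^2\le u^2\le u/4$. Hence $\mathbb E|g|\le u\le2L(C)$. ■

When the hypotheses of Lemma 3 fail, put $m_C=0$. In all cases, let

$$e(C)=\mathbb E|a(C_{p_1})-m_C(C_{p_1})|/p_1.$$

We now relate this error to the weight lost by splitting a class at random. Let $W=V_\delta$. This set will serve as free space for additional stable sets. Given $Y_C\subseteq C$ with $|Y_C|\le B$, to be chosen in Section 4.3, put

$$\hat C=Y_C\cup(C\setminus W).$$

Assign each vertex of $\hat C$ independently and uniformly to one of $q_j$ parts $S_1,\dots,S_{q_j}$, and let $Z_j=\sum_ia(S_i)$. Define

$$N(C)=\mathbb E\,\nu(\hat C),\qquad D_j(C)=N(C)-\mathbb EZ_j\ge0.$$

The part $S_1$ contains vertices independently, with probability $1/q_j$ on $Y_C$ and $p_j$ on $C\setminus Y_C$. Compared with $C_{p_j}$, each vertex of $Y_C$ changes the probability of an outcome by a factor between $1-\delta$ and $1/(1-\delta)$. Therefore

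$$\left|\frac{\Pr(S_1=S)}{\Pr(C_{p_j}=S)}-1\right|\le2B\delta\qquad\forall S\subseteq C. \tag{5}$$

**Lemma 4** *For every choice of $Y_C$ with $|Y_C|\le B$, we have $e(C)\lesssim D_0(C)+D_1(C)$.*

**Proof.** Write $q=q_1$ and $\theta_v=\Pr(v\in S_1)$. Expand $a=\sum_{J\subseteq C}\hat a_J\psi_J$ in the orthonormal basis

$$\psi_J(S)=\prod_{v\in J}\frac{\mathbf 1[v\in S]-\theta_v}{\sqrt{\theta_v(1-\theta_v)}}.$$

Split $\hat C$ a second time, independently given $W$, and let $Z_1'$ be the resulting weight. The indicators of $v$ in two different parts of one split have correlation $\rho_v=-\theta_v/(1-\theta_v)$. For parts of different splits, the correlation is $\tau_v=(1/q-\theta_v)/(1-\theta_v)$. Different vertices are independent, so

$$\mathbb E\operatorname{Var}(Z_1\mid W)=\mathbb EZ_1^2-\mathbb E(Z_1Z_1')=q\sum_J\hat a_J^2\Big(1+(q-1)\prod_{v\in J}\rho_v-q\prod_{v\in J}\tau_v\Big). \tag{6}$$

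The last factor is zero for $|J|\le1$. It is at least $1/2$ for $|J|\ge2$, because $|\rho_v|,|\tau_v|\le1/(q-1)$. Moreover, $\sum_{|J|\ge2}\hat a_J^2$ is the squared distance from $a$ to the affine functions under the distribution of $S_1$. By (5), it is at least $L(C)/2$. Thus (6) is at least $L(C)/(8p_1)$.

Next fix $W$. If $\nu(\hat C)\le4K$, then

$$\operatorname{Var}(Z_1\mid W)\le\mathbb E[(\nu(\hat C)-Z_1)^2\mid W]\le4K\,\mathbb E[\nu(\hat C)-Z_1\mid W].$$

Otherwise, repeat the computation (6) on the fixed set $\hat C$, with all $\theta_v=1/q$. The last factor is at most 2. Since $Z_0\le2K<\nu(\hat C)/2$, we obtain

$$\operatorname{Var}(Z_1\mid W)\le2q\,\mathbb E[a(S_1)^2\mid W]\le2K\nu(\hat C)\le4K\,\mathbb E[\nu(\hat C)-Z_0\mid W].$$

It follows that $L(C)/p_1\le32K(D_0(C)+D_1(C))$.

If $t_1(C)\le8K$, then either Lemma 3 applies, or $e(C)=t_1(C)\le8\cdot10^4K\,L(C)/p_1$. Both cases give the claim. If $t_1(C)>8K$, splitting $C\setminus W$ into $q_1$ parts shows that $N(C)\ge(1-\delta)t_1(C)$. Hence $D_0(C)\ge N(C)-2K\ge t_1(C)/2=e(C)/2$. ■

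### 4.2 Common vertex weights

The weight $m_C(v)$ may depend on the class containing $v$. If it varies much, choosing the best of several classes gives a heavy packing. Put $R=8B$.

**Lemma 5** *There is $m:V\to\mathbb Z_+$ such that*

1. *$R$ copies of $\mathcal C$ can be coupled so that together they always cover the support of $m$;*
2. *the errors $\varphi(C)=e(C)+\sum_{v\in C}|m_C(v)-m(v)|$ satisfy $\varphi\lesssim e+(b-t_1)_+$.*

**Proof.** For each $v$, draw $C\ni v$ with probability $\mu(C)$ and put $\xi_v=m_C(v)$. Let $m^0(v)$ be a most likely value of $\xi_v$, and set

$$h_v=\Pr(\xi_v\ne m^0(v)),\qquad H=\sum_vh_v.$$

Apply Lemma 1 with $X$ the support of $m^0$ and $\Lambda=4B$. Let $m=m^0$ on $X'$ and $m=0$ elsewhere. Then statement 1 holds.

The expected number of $v\in X$ lying in a class $C$ with $m_C(v)=0$ is at most $H$. A set $I$ arriving at time $s$ gives a class with $e^{-s}|I\cap X|$ vertices of $X$ on average. At most $B$ of them have positive weight $m_C$. Counting only crowded sets and times $s\le1$, we get

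$$H\ge\sum_{I\text{ crowded}}x_I^*\big((1-e^{-1})|I\cap X|-B\big)\ge\frac14\sum_{I\text{ crowded}}x_I^*|I\cap X|\ge\frac{|X\setminus X'|}8.$$

Consequently,

$$\varphi-e=\sum_v\mathbb E|\xi_v-m(v)|\le BH+B|X\setminus X'|\le9BH. \tag{7}$$

It remains to bound $H$. Take the $R$ coupled copies, and two further copies independent of them and of each other. Let $M_v$ be the largest $m_C(v)$ over the classes containing $v$ in these $R+2$ copies, or 0 if there is none.

Two independent samples of $\xi_v$ differ with probability at least $h_v$. So, given that both further copies cover $v$, the mean of $M_v$ is at least $\mathbb E\xi_v+h_v/2$. Given that exactly one does, it is at least $\mathbb E\xi_v$. Given that neither does, it is at least $m(v)-BRh_v$, by statement 1 and a union bound over the coupled copies. With (7), this gives

$$\sum_v\mathbb EM_v\ge\sum_v\mathbb E\xi_v+\frac{(1-\varepsilon)^2}2H-\varepsilon^2B(R+9)H\ge t_1-e+\frac H3. \tag{8}$$

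Here we used $\sum_v\mathbb E\xi_v=\sum_C\mu(C)m_C(C)\ge t_1-e$.

We turn these weights into a packing. Independently of the copies and of the other vertices, give each vertex at most one label $(r,i)$, where $r\le R+2$ and $i\le B$. Each label has probability $p_1$. For a class $C$ of copy $r$, and the $i$-th vertex $v$ in the support of $m_C$, form the rooted set

$$S(r,v)=\{v\}\cup\{u\in C:\ m_C(u)=0,\ u\text{ has label }(r,i)\}. \tag{9}$$

For every $v$ with $M_v>0$, select one such set from a class attaining $M_v$. Discard it if $v$ is labeled and also lies in a class $C$ with $m_C(v)=0$ in some copy.

The remaining sets are disjoint. Their roots are distinct, a vertex is a non-root member of at most one set (9), and the discarding rule prevents a root from being a non-root member of another set.

A discard at $v$ requires a class with $m_C(v)\ne m^0(v)$. It therefore has probability at most $(R+2)h_v\cdot(R+2)Bp_1$. The expected sum of the discarded $M_v$ is thus $\lesssim H/Q$, and so is at most $H/12$. By Lemma 2, the shortfalls $(m_C(v)-a(S(r,v)))_+$ of all the sets (9) have expected sum at most $2(R+2)e$. Hence (8) gives

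$$b\ge t_1+H/4-(2R+5)e.$$

Together with (7), this proves statement 2. ■

### 4.3 Packings of large weight

Fix $m$ as in Lemma 5. Call $C$ *regular* if $m_C$ and $m$ agree on $C$. Let $Y_C$ be the support of $m_C$ if $C$ is regular, and $Y_C=\emptyset$ otherwise. This fixes $N(C)$ and $D_j(C)$. Put

$$e_j(C)=\mathbb E|a(C_{p_j})-m(C_{p_j})|/p_j.$$

Clearly $e_1(C)\le\varphi(C)$. If $C$ is not regular, then $\varphi(C)\ge1$, and so

$$m(C)\le B+\varphi(C)\lesssim\varphi(C). \tag{10}$$

**Lemma 6** *For every $C\in\mathcal S$ and $j\in\{0,1,2\}$,*

$$|N(C)-D_j(C)-t_j(C)|\lesssim\delta\,(e_j(C)+\varphi(C)), \tag{11}$$

$$|N(C)-m(C)|\lesssim D_1(C)+\varphi(C), \tag{12}$$

$$e_j(C)\lesssim D_j(C)+D_1(C)+\varphi(C). \tag{13}$$

**Proof.** The left side of (11) is $|\mathbb EZ_j-t_j(C)|$. If $C$ is regular, then $m(\hat C)=m(C)$, and

$$\mathbb EZ_j=m(C)+\frac{1-\delta}{p_j}\mathbb E(a-m)(S_1),\qquad t_j(C)=m(C)+\frac1{p_j}\mathbb E(a-m)(C_{p_j}).$$

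By (5), these differ by at most $(2B+1)\delta e_j(C)$. If $C$ is not regular, then $\mathbb EZ_j=(1-\delta)t_j(C)$ and $t_j(C)\le m(C)+e_j(C)$, so (10) gives (11).

Inequality (12) follows from (11) with $j=1$ and from $|t_1(C)-m(C)|\le e_1(C)\le\varphi(C)$.

For (13), suppose first that $C$ is not regular. Then $e_j(C)\le t_j(C)+m(C)\le2N(C)+m(C)$, and we apply (10) and (12).

Now let $C$ be regular. For the split into $q_j$ parts, put

$$\gamma^+=\mathbb E\sum_i(a(S_i)-m(S_i))_+,\qquad\gamma^-=\mathbb E\sum_i(m(S_i)-a(S_i))_+.$$

We have $e_j(C)\le2(\gamma^++\gamma^-)$ by (5), and $\gamma^+-\gamma^-=N(C)-m(C)-D_j(C)$. In view of (12), it suffices to show that $\gamma^+\lesssim D_1(C)+\varphi(C)$.

The number $q_j$ is even. Among the first $q_j/2$ parts, keep those with $a(S_i)>m(S_i)$. Each vertex of $C\setminus Y_C$ lies in one of the last $q_j/2$ parts independently, with probability $(1-\delta)/2\ge Bp_1$. By labeling these vertices at random, we obtain $|Y_C|$ disjoint sets, each distributed as $(C\setminus Y_C)_{p_1}$. Associate one with each $v\in Y_C$. Whenever $v$ is in no kept part, add the set formed by $v$ and its associated set.

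This gives a packing inside $\hat C$. Lemma 2 yields

$$N(C)\ge m(C)+\gamma^+/2-2e_1(C),$$

and (12) completes the proof. ■

Optimal packings inside the sets $\hat C$, $C\in\mathcal C$, give $b\ge(1-\varepsilon)N$. We recover the missing term $\varepsilon N$, up to errors already defined, by building sets around the uncovered vertices.

**Lemma 7** $N-b\lesssim\varepsilon\,(D_1+\varphi+e_2)$.

**Proof.** Take $\mathcal C$, the set $W$, and the $R$ coupled copies of Lemma 5, these three objects being independent. Give each vertex of $W$ independently at most one label $(r,i)$, where $r\le R$ and $i\le B$, each with conditional probability $p_2/\delta$. This is possible because $RBp_2/\delta\lesssim1/Q$. Define the sets (9) with these labels, for the regular classes of the coupled copies only.

For each $v$ with $m(v)>0$, consider the first coupled copy $r$ that covers $v$. Put $F_v=S(r,v)$ if the class of $v$ in this copy is regular, and $F_v=\emptyset$ otherwise. Summing the possible losses over all $R$ copies, Lemma 2 and (10) give

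$$m(V)-\sum_v\mathbb E\,a(F_v)\le R\Big(2e_2+\sum_{C\text{ not regular}}\mu(C)m(C)\Big)\lesssim e_2+\varphi. \tag{14}$$

The non-root members of the sets $F_v$ lie in $W$ and outside the support of $m$. Each belongs to only one of these sets, and to no $\hat C$. We may therefore take an optimal packing inside each $\hat C$, $C\in\mathcal C$, and add $F_v$ whenever $v$ is not covered by $\mathcal C$. This event has probability $\varepsilon$ and is independent of $F_v$. Thus

$$b\ge(1-\varepsilon)N+\varepsilon\sum_v\mathbb E\,a(F_v).$$

Summing (12) against $\mu$ gives $N-m(V)\lesssim D_1+\varphi$. The claim follows from (14). ■

### 4.4 The upper bound

**Proposition 1** *There is an absolute constant $c_0$ such that, for every graph $G$ and every integer $K\ge1$,*

$$\chi_K(G)\le c_0\ln(2K)\,\chi_f(G).$$

**Proof.** By (3), we can take $c_0=20\kappa$ once (4) is proved. Put $\sigma=b-N$ and $D=D_0+D_1$. We use (11) and (13) after summing them against $\mu$.

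By (11) and $e_1\le\varphi$, we have $(b-t_1)_+\lesssim\sigma_++D_1+\delta\varphi$. Lemmas 4 and 5 then give $\varphi\lesssim\sigma_++D+\delta\varphi$. As $\delta=Q^{-2}$, the last term can be absorbed in the left side. With (13), we obtain

$$\varphi,\ e_0,\ e_1\lesssim\sigma_++D,\qquad e_2\lesssim\sigma_++D+D_2. \tag{15}$$

If $\sigma<0$, Lemma 7 and (15) give $-\sigma\lesssim\varepsilon(D+D_2)$. So in every case

$$\sigma_+-\sigma\lesssim\varepsilon(D+D_2). \tag{16}$$

Let $\Gamma=\sigma_++\eta_1D+\eta_2D_2\ge0$. Write

$$b-t_j=\sigma+D_j+(N-D_j-t_j),$$

multiply by $\eta_j$, and sum over $j$. Since $\eta_0\ge\eta_1$, inequalities (11), (15) and (16) yield

$$\Gamma-\Big(b-\sum_j\eta_jt_j\Big)\lesssim\varepsilon(D+D_2)+\delta(\sigma_++D+\eta_2D_2).$$

As $\delta=\eta_1/Q$ and $\varepsilon=\eta_2/Q$, the right side is at most $2\Gamma/Q$. For $\kappa$ large enough, it follows that $b-\sum_j\eta_jt_j\ge\Gamma/2\ge0$, which is (4).

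The vector $\bar x$ does not depend on the inequality, so it satisfies all $K$-inequalities at once. ■

## 5 Comparison of the two formulations

### 5.1 Kneser graphs

Lower bounds on $\chi_K$ come from subgraphs with small stability number. We use the subgraph inequalities discussed in [HLS05], written in the packing variables.

**Lemma 8** *If $X\subseteq V$ and $\alpha(G[X])\le K+1$, then $\chi_K(G)\ge\chi(G[X])$.*

**Proof.** The traces of a packing on $X$, completed by singletons, color $G[X]$. Hence

$$\sum_{S\in\mathcal S_2}(|S\cap X|-1)_+\,x_S\le|X|-\chi(G[X])$$

is a $K$-inequality. For a fractional partition, its left side is $|X|-\sum_{S\cap X\ne\emptyset}x_S$. ■

Let $G_r$ be the Kneser graph whose vertices are the $r$-subsets of a set of $3r$ points, two being adjacent when they are disjoint. Lovász ([Lov78]) proved that $\chi(G_r)=r+2$. The subsets containing a given point form a stable set. Giving these $3r$ stable sets weight $1/r$ shows that $\chi_f(G_r)\le3$, and equality holds because $G_r$ contains a triangle.

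**Proposition 2** *If $r$ is a power of 2, then for every integer $K\ge1$,*

$$2+\min\{r,\tfrac16\log_2K\}\le\chi_K(G_r)\le\min\{r+2,\ 3c_0\ln(2K)\}.$$

*Consequently, $\sup_G\chi_K(G)/\chi_f(G)=\Theta(\log 2K)$.*

**Proof.** The upper bound follows from Proposition 1. If $K<8$, the lower bound follows from $\chi_f(G_r)=3$. Otherwise, let $s$ be the largest power of 2 with $s\le r$ and $8^s\le K$. Then $s\ge\min\{r,\frac16\log_2K\}$. Replacing each of $3s$ points by $r/s$ points embeds $G_s$ as an induced subgraph of $G_r$. It has at most $8^s\le K$ vertices, so Lemma 8 gives $\chi_K(G_r)\ge s+2$. ■

### 5.2 Critical graphs

Proposition 4 of [HLS05] gives the following. Suppose that deleting any vertex of $G$ lowers its chromatic number, that every vertex lies in at least two maximal stable sets, and that the complement of $G$ is connected. Then

$$\sum_{S\in\mathcal S_{max}}x_S\ge\chi(G) \tag{17}$$

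defines a facet of the covering polytope. No analogue of Proposition 1 therefore holds for $GC(Cov)$, as the next result shows.

**Proposition 3** *For every $r\ge2$, there is a graph $G$ with at most $8^r$ vertices, $\chi_f(G)\le3$ and $\chi(G)=r+2$, such that*

1. *inequality (17) defines a facet of the covering polytope;*
2. *$\lceil\chi_K(G)\rceil=\chi(G)$ is possible only if $2K>\exp((r+1)/(3c_0))$.*

**Proof.** Take a minimal induced subgraph $G$ of $G_r$ with chromatic number $r+2\ge4$. In $G_r$, every neighborhood induces a matching, and there is no clique on four vertices.

If a vertex of $G$ were in only one maximal stable set, that set would contain all its non-neighbors, and $G$ would be 3-colorable. If the complement of $G$ were disconnected, $V$ would split into two nonempty parts completely joined to each other. Each part would lie in a neighborhood, and so be bipartite. One part would be stable, since there is no clique on four vertices. Again $G$ would be 3-colorable. This proves statement 1.

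Statement 2 follows from $\chi_K(G)\le3c_0\ln(2K)$. ■

### 5.3 Mycielski graphs

The hardest instances of [HLS05], for their size, are the Mycielski graphs $M_k$, with $M_1$ a single edge and $\chi(M_k)=k+1$. By [LPU95],

$$\chi_f(M_{k+1})=\chi_f(M_k)+\frac1{\chi_f(M_k)}.$$

The square of $\chi_f$ starts at 4 and increases by at most $9/4$ at each step, so $\chi_f(M_k)\le2\sqrt k$. By Proposition 1, all packing inequalities with coefficients 0 and 1 leave the bound at $O(\sqrt k)$. Reaching $k+1$ without branching requires coefficients of size $2^{\Omega(\sqrt k)}$.

## 6 Conclusion

In the set packing formulation of graph coloring, inequalities with integer coefficients at most $K$ gain a worst-case factor $\Theta(\log 2K)$ over the linear relaxation. No further family of facets with bounded coefficients can thus close an unbounded ratio $\chi/\chi_f$. In the set covering formulation, a single facet with unit coefficients can.

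Sections 3 and 4 use only that subsets of stable sets are stable. Proposition 1 therefore also holds for partitioning a finite set into the fewest members of any family that covers it and is closed under subsets, as in bin packing.

Our results concern the bound before branching, and the constant $c_0$ is too large to predict performance on small instances. The best constant remains open, as does the exact worst-case factor for $K=1$.
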